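# Online Submodular Minimization with Logarithmic Dependence on the Ground Set: Tight Gap-Dependent Regret and Optimal Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the gap-dependent regret of online submodular minimization with full information and adversarial corruptions. For a ground set of size $n$, gap $\Delta$ and corruption level $C$, the optimal regret over long horizons is
$$\Theta\left(\frac{\log (2n)}{\Delta}+\min\left\{\frac C\Delta,\sqrt{\frac{nC}{\Delta}}\right\}\right).$$
In particular, the best known stochastic bound improves from $O(n/\Delta)$ to $O(\log(2n)/\Delta)$. One algorithm attains this rate without knowing $\Delta$ or $C$, and also has the optimal adversarial regret $O(\sqrt{nT})$. It takes exponential time, and we show that the improvement is impossible in polynomial time: with polynomially many value queries, the regret is $\Omega(n/(\Delta\log^2n))$ for polynomially small gaps.

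## 1. Introduction

In online submodular minimization, a player picks a set $X_t\subseteq[n]$ in each round $t$ and pays $f_t(X_t)$, where $f_t:2^{[n]}\to[0,1]$ is submodular. We study the full-information setting, in which $f_t$ is revealed at the end of the round. The regret is
$$R_T=\max_{X\subseteq[n]}\mathbf E\left[\sum_{t=1}^T\bigl(f_t(X_t)-f_t(X)\bigr)\right].\tag{1}$$

**Previous studies** Hazan & Kale (2012) showed that the worst-case regret is $\Theta(\sqrt{nT})$ for $T\ge n$. Ito (2022, Theorem 4.3) gave a best-of-both-worlds (BOBW) algorithm that keeps this rate and has regret $O(n/\Delta)$ for i.i.d. costs with suboptimality gap $\Delta$. Under corruption of level $C$, its regret is $O(n/\Delta+\sqrt{nC/\Delta})$. The lower bound in that paper is $\Omega(1/\Delta+\sqrt{C/\Delta})$, and the paper leaves the true dependence on $n$ open.

**Motivations** The rate $n/\Delta$ is also what one gets by treating the $2^n$ sets as unrelated experts. Thus the known bound uses submodularity only to save computation. We ask whether submodularity also reduces the gap-dependent regret.

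**Contributions** Define
$$\psi(x)=\min\{x,\sqrt{nx}\},\qquad \Gamma(\Delta,C)=\frac{\log(2n)}\Delta+\psi\left(\frac C\Delta\right).$$

- We give a BOBW algorithm with regret $O(\Gamma(\Delta,C))$ (Theorem 4.2). Without corruption, this replaces the factor $n$ by $\log(2n)$.
- We prove a matching lower bound in the corrupted model, for every $n$ and $C$ and every $\Delta\le1/16$ (Theorem 5.1). For i.i.d. costs, our bounds match whenever $\Delta\ge n^{-1+\varepsilon}$ for a fixed $\varepsilon>0$.
- We show that, for polynomially small gaps, Ito's $O(n/\Delta)$ bound is optimal up to a factor $\log^2n$ among algorithms with polynomially many value queries (Theorem 5.2). This needs no complexity assumption.

*Table 1. Orders of the full-information regret for large $T$.*

| Model | Upper bound (Ito, 2022) | Previous lower bound | Upper bound (this work) | Lower bound (this work) |
|---|---|---|---|---|
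| Adversarial | $\sqrt{nT}$ | $\sqrt{nT}$ | $\sqrt{nT}$ | – |
| Stochastic | $n/\Delta$ | $1/\Delta$ | $\log(2n)/\Delta$ | $\log(2+n\Delta)/\Delta$ |
| Corrupted | $n/\Delta+\sqrt{nC/\Delta}$ | $1/\Delta+\sqrt{C/\Delta}$ | $\Gamma(\Delta,C)$ | $\Gamma(\Delta,C)$ |

Our algorithm learns a prior $\mu$ over sets and passes it to Hedge. Progress is measured by the code length $D=\log(1/\mu(X^*))$ of the optimal set $X^*$. An exponential-weights step of size $\eta$ is only guaranteed to reduce $D$ by about $\eta\Delta$. We construct a step that reduces it by about $\eta\Delta D$, at the same second-order cost $O(\eta^2)$. The step compares each candidate set with many other sets at once, and at $X^*$ each comparison gains $\Delta$. Submodularity lets us place these comparisons along a chain, where their total fluctuation is bounded by a constant.

## 2. Related Work

For $N$ unstructured experts, the optimal gap-dependent regret is $\Theta(\log N/\Delta)$ (Mourtada & Gaïffas, 2019), and Ito (2021) determined the effect of corruption. Like Ito (2022), we use the self-bounding technique (Gaillard et al., 2014; Zimmert & Seldin, 2021).

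Recent full-information work on submodular costs gives small-loss bounds (Sakaue & Yoshida, 2026; Sakaue, 2026). These remain polynomial in $n$, and we know of no earlier improvement on $O(n/\Delta)$. With bandit feedback, $\mathrm{poly}(n)\sqrt T$ regret up to logarithms follows from bandit convex optimization (Fokkema et al., 2024; Bakhtiari et al., 2026). We do not treat that setting.

Our starting point is related to an observation of Chakrabarty et al. (2023). They show that the maximal minimizer of a submodular function with small integer range is determined by a small subset of it, because few marginals along a chain are positive. The edge score in Section 4.2 can be viewed as a noisy, sequential version of this observation. Our query lower bound uses the hidden-set matroids of Svitkina & Fleischer (2011).

## 3. Problem Setting

Let $\mathcal S$ be the class of submodular functions $2^{[n]}\to[0,1]$. Write $\mathbf E_t$ for expectation given the history before round $t$. Given this history, $X_t$ and $f_t\in\mathcal S$ are independent. We denote the conditional law of $X_t$ by $p_t$ and write $f(p)=\mathbf E_{X\sim p}f(X)$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal unless stated otherwise.

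**Adversarial model** The costs may depend arbitrarily on the history.

**Stochastic model** The costs are i.i.d., and their mean $\bar f\in\mathcal S$ has a minimizer $X^*$ with gap at least $\Delta\in(0,1]$:
$$\bar f(X)-\bar f(X^*)\ge\Delta\quad\text{for all }X\ne X^*.\tag{2}$$

**Stochastic model with adversarial corruptions** An environment belongs to $\mathrm{SwA}(\Delta,C)$ if there is $\bar f\in\mathcal S$ satisfying (2) such that, almost surely,
$$\sum_tc_t\le C,\qquad\text{where } c_t=\max_X|\mathbf E_tf_t(X)-\bar f(X)|.$$
For independent rounds, this is the corruption level of Ito (2022). We condition on the history to accommodate adaptive adversaries. In the analysis we put $f_t=\bar f$ for $t>T$. The function $\mathbf E_tf_t$ is submodular, and
$$\mathbf E_tf_t(X)-\mathbf E_tf_t(X^*)\ge\Delta-2c_t\quad\text{for all }X\ne X^*.\tag{3}$$

## 4. Proposed Algorithms

### 4.1. Preliminary

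**Chains** The following bound is standard; compare Hazan & Kale (2012).

**Lemma 4.1.** *Let $f\in\mathcal S$, and let $A_0\subset\dots\subset A_m$ add one element per step. The positive increments of $f$ along this chain sum to at most $1$, and the negative increments sum to at least $-1$.*

Indeed, let $P$ be the set of elements with positive increments. By diminishing returns, the first sum is at most $f(A_0\cup P)-f(A_0)$. The second is therefore at least $f(A_m)-f(A_0\cup P)$.

**Hedge and AdaHedge** For a distribution $\mu$ on $2^{[n]}$ with full support, let $D_\mu(X)=\log(1/\mu(X))$. Hedge with prior $\mu$ and rate $\gamma\in(0,1]$ plays $p_t\propto\mu\exp(-\gamma\sum_{s<t}f_s)$. Telescoping the normalizers and using $e^x\le1+x+x^2$ for $x\le 1$ gives, for all $m$ and $X$,
$$\sum_{t\le m}\bigl(f_t(p_t)-f_t(X)\bigr)\le\frac{D_\mu(X)}\gamma+\gamma\sum_{t\le m}\operatorname{Var}_{p_t}(f_t).\tag{4}$$
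AdaHedge (De Rooij et al., 2014, Theorem 6) takes $N$ experts with losses in $[0,1]$. On every loss sequence and at every time, its regret is at most
$$2\sqrt{V\log N}+\tfrac43\log N+2,\tag{5}$$
where $V$ is the cumulative variance of the experts' losses under its weights.

**Self-bounding** Let $p_t$ be any predictable distributions, and let $I$ be the set of rounds between two bounded stopping times. By (3),
$$\Delta\,\mathbf E\sum_{t\in I}(1-p_t(X^*))\le\mathbf E\sum_{t\in I}\bigl(f_t(p_t)-f_t(X^*)\bigr)+2C.\tag{6}$$
For a mixture $p=\sum_kw_kp^{(k)}$ and $f\in\mathcal S$, we also have
$$\operatorname{Var}_{k\sim w}f(p^{(k)})\le\operatorname{Var}_p(f)\le1-p(X^*).\tag{7}$$

**Tilting** For $h:2^{[n]}\to\mathbb R$, let $\Psi_\mu(h)=\log\mathbf E_{X\sim\mu}e^{h(X)}$. This functional is convex and vanishes at $h=0$. To *tilt $\mu$ by $h$* is to replace it with $\mu e^{h-\Psi_\mu(h)}$. Tilting changes $D_\mu(X)$ by $\Psi_\mu(h)-h(X)$.

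### 4.2. Scores for updating the prior

Fix $\mu$ with full support. All objects in this subsection depend on $\mu$, and ties are broken by index.

**Decision tree** A node $v$ is an interval $\{X:A_v\subseteq X\subseteq B_v\}$, and the root is $2^{[n]}$. Let $\mu_v$ be $\mu$ conditioned on $v$, and put $x_v(u)=\Pr_{X\sim\mu_v}[u\in X]$. If $A_v=B_v$, then $v$ is a leaf. Otherwise, let
$$q_v=\min_{u\in B_v\setminus A_v}\min\{x_v(u),1-x_v(u)\},$$
and let $i_v$ attain this minimum. Branch $1$ of $v$ imposes $i_v\in X$, and branch $0$ imposes $i_v\notin X$. In words, the tree always asks about the most predictable free element.

Write $v\prec X$ if $v$ is an internal node on the path to $X$. Let $\pi_v(X)$ be the $\mu_v$-probability of the branch that $X$ takes. Then
$$D_\mu(X)=\sum_{v\prec X}\log\frac1{\pi_v(X)}.$$
For an interval $I\subseteq(0,1]$, let $D^I_\mu(X)$ be the part of this sum with $\pi_v(X)\in I$.

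**Edge scores** For $\theta\in(0,1]$ and weights $a(v,0),a(v,1)\in[0,1]$, define
$$z_\theta(X;a)=\sum_{v\prec X:\ \pi_v(X)\le\theta}a(v,\mathbf 1[i_v\in X])\log\frac1{\pi_v(X)}.$$
We use either constant weights or the weights
$$a_f(v,0)=\bigl(f(A_v\cup\{i_v\})-f(A_v)\bigr)_+,\qquad a_f(v,1)=\bigl(f(B_v\setminus\{i_v\})-f(B_v)\bigr)_+.$$
We also use the data-independent score
$$b(X)=\tfrac12D_\mu^{(1/2,1]}(X)-D_\mu^{(0,1/2]}(X).$$

**Block score** Fix $\theta\in(0,1/2]$. Call a node *balanced* if it is a leaf or has $q_v\ge\theta$. For a balanced internal node $v$, let $\mathcal N(v)$ contain the first balanced node strictly below $v$ on each path. The numbers $\mu_v(w)$, $w\in\mathcal N(v)$, sum to one.

For $w\in\mathcal N(v)$, add the elements of $A_w\setminus A_v$ to $A_v$ in nonincreasing order of $x_v$. Let $g^f_{vw}(u)$ be the increment of $f$ when $u$ is added. For $u\in B_v\setminus A_v$, put
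$$\omega_v(u)=\frac\theta{1-x_v(u)}\in(0,1].$$
If $v_1,\dots,v_L$ are the balanced nodes on the path to $X$, so that $A_{v_L}=X$, define
$$U_\theta(X;f)=\theta\bigl(f(A_{v_1})-f(X)\bigr)+\sum_{l<L}\ \sum_{w\in\mathcal N(v_l)}\mu_{v_l}(w)\sum_{u\in A_w\setminus X}\omega_{v_l}(u)\,g^f_{v_lw}(u).\tag{8}$$
Let $U'_\theta(X;f)$ be the same quantity after complementing all sets. That is, we evaluate (8) at $[n]\setminus X$, for the submodular function $Y\mapsto f([n]\setminus Y)$ and the image of $\mu$ under complementation. The tree is unchanged, except that its branch labels are swapped. Finally, let
$$s_J(X;f)=\sum_{j=1}^J4j\bigl(U_{2^{-j}}(X;f)+U'_{2^{-j}}(X;f)\bigr).$$
This score is linear in $f$.

For example, suppose $\mu$ is uniform, and let $g_i$ be the marginal value of $i$ at $X\cap[i-1]$. Then $U_{1/2}(X;f)=\frac12(\sum_{i\notin X}g_i-\sum_{i\in X}g_i)$. This has mean zero under $\mu$ for every $f$, yet $U_{1/2}(X^*;\bar f)\ge\Delta(n-|X^*|)/2$. Definition (8) extends this effect to distributions with arbitrary dependence between elements.

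### 4.3. Algorithms and regret bounds

The first algorithm assumes that $\Delta$ and $C$ are known. Its scores are always computed from the current $\mu$.

> **Algorithm 1** (parameters $\Delta\in(0,1]$ and $C\ge0$)
>
> 1. Set $M=(1+C)/\Delta$ and $d_0=\min\{n,M\}$. Let $\mu$ be uniform.
> 2. **Warm-up, only if $n>M$.** For $m_0=\lceil(2C+4\log n)/\Delta\rceil$ rounds, play $\mu$ and then tilt it by $z_1(\cdot;a_{f_t})/4$.
> 3. **Epochs $k=1,\dots,\lceil\log_2d_0\rceil$.** Set
> $$d_k=2^{-k}d_0,\quad J_k=2k,\quad\eta_k=\min\left\{\Delta d_k,\frac1{512J_k^3(1+C)}\right\},\quad m_k=\left\lceil\frac{12}{\eta_k\Delta}\right\rceil.$$
> Start Hedge with a copy of $\mu$ as its prior and rate $\sqrt{d_k/m_k}$, and follow it for $m_k$ rounds. After each of these rounds, tilt $\mu$ by
> $$h_t=\eta_k\left(s_{J_k}(\cdot;f_t)+z_{2^{-J_k}}(\cdot;a_t)+\tfrac\Delta2b\right),$$
> where $a_t=a_{f_t}$ if $n>M$, and $a_t\equiv\Delta$ otherwise.
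> 4. **Final phase.** Follow Hedge with prior $\mu$ and rate $\min\{\Delta/2,M^{-1/2}\}$ from then on.

The second algorithm removes the parameters. It measures time by accumulated variance, so that only a few guesses matter at any moment. Let $V_r=(2n)^r$ for $r\in\mathbb Z$. Let $G_r$ consist of the pairs $(\delta,c)$ with
$$\delta\in\{1,\tfrac12,\tfrac14,\dots\},\qquad V_{r-5}\le\delta^{-2}\le4V_{r+1},\qquad c\in\left\{\frac{2^l}{n\delta}:l=0,\dots,\lceil2\log_2n\rceil\right\}.$$
Then $|G_r|=O(\log^2(2n))$.

> **Algorithm 2** (input: $n$). In stages $r=1,2,\dots$:
>
> 1. Start a *safe learner*, which is AdaHedge over all $2^n$ sets.
> 2. Start a fresh copy of Algorithm 1 for each parameter pair in $G_r$.
> 3. Start a *master* AdaHedge whose experts are the learners in steps 1 and 2. An expert proposing $p$ has loss $f_t(p)$. In each round, draw $X_t$ from the master's mixture and pass $f_t$ to all learners.
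> 4. End the stage once the cumulative variances of the master and the safe learner sum to at least $V_r$.

Each round takes $2^n\mathrm{poly}(n)$ arithmetic operations and function evaluations.

**Theorem 4.2.** *For every $T$, Algorithm 2 satisfies*
$$R_T=\begin{cases}O(\min\{T,\sqrt{nT}\})&\text{in the adversarial model},\\[3pt] O\left(\dfrac{\log(2n)}\Delta\right)&\text{in the stochastic model},\\[8pt] O\left(\dfrac{\log(2n)}\Delta+\min\left\{\dfrac C\Delta,\sqrt{\dfrac{nC}\Delta}\right\}\right)&\text{in }\mathrm{SwA}(\Delta,C).\end{cases}$$

The proof rests on the next four statements, which are proved in the appendix. The first two hold for every $\mu$ with full support.

**Lemma 4.3.** *For $f\in\mathcal S$ and $\theta,\delta\in(0,1]$,*
$$\Psi_\mu\bigl(\tfrac14z_\theta(\cdot;a_f)\bigr)\le\sqrt\theta,\qquad\Psi_\mu\bigl(\tfrac14z_\theta(\cdot;\delta)\bigr)\le n\delta\sqrt\theta,\qquad\Psi_\mu(b)\le0.$$

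**Lemma 4.4.** *Let $J\ge1$.*

*(i) For $f\in\mathcal S$ and $0\le\lambda\le1/(256J^3)$, we have $\Psi_\mu(\lambda s_J(\cdot;f))=O(\lambda^2)$.*

*(ii) There is a function $\rho$, depending only on $\mu$ and $J$, with*
$$D_\mu^{(2^{-J},1/2]}(X)\le\rho(X)\le16J^2D_\mu(X)$$
*and the following property. If $f\in\mathcal S$ and $\delta\in\mathbb R$ satisfy $f(Y)-f(X)\ge\delta$ for all $Y\ne X$, then $s_J(X;f)\ge\delta\rho(X)$.*

Together, these lemmas make the code length of $X^*$ contract.

**Lemma 4.5.** *Run Algorithm 1 in $\mathrm{SwA}(\Delta,C)$. Let $D^{(k)}$ be $D_\mu(X^*)$ at the end of epoch $k$, and let $D^{(0)}$ be its value after step 2. Then $\mathbf ED^{(k)}=O(d_k)$.*

**Proposition 4.6.** *In $\mathrm{SwA}(\Delta,C)$, Algorithm 1 satisfies, for every bounded stopping time $\tau$,*
$$\mathbf E\sum_{t\le\tau}\bigl(f_t(p_t)-f_t(X^*)\bigr)\le O(\Gamma(\Delta,C)).$$

*Proof of Theorem 4.2.* Let $W_r$ be the sum of the two cumulative variances in stage $r$, counting only rounds up to $T$. Put $W=\sum_rW_r$. Then $W_r\le V_r+1$ and $W\le T$.

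By (5), the safe learner and the master's mixture both have regret at most
$$O(\sqrt{nW_r}+n)=O(\sqrt{nV_r})\tag{9}$$
in stage $r$, against every set and on every loss sequence. A completed stage has $W_r\ge V_r$, and $V_r$ grows geometrically. Hence both total regrets are at most $O(\sqrt{nW}+n)$. Together with $R_T\le T$, this gives $R_T=O(\psi(T))$.

Now consider $\mathrm{SwA}(\Delta,C)$, which contains the stochastic model when $C=0$. If $T<2C/\Delta$, the adversarial bound suffices. Otherwise, (3) shows that $X^*$ attains the maximum in (1). Applying (6) and (7) to both the master's mixture and the safe learner gives
$$\Delta\,\mathbf EW\le O(\sqrt{n\,\mathbf EW}+n)+4C,\qquad\text{so}\qquad\mathbf EW=O\left(\frac n{\Delta^2}+\frac C\Delta\right).$$
If $C>n/\Delta$, this yields $R_T=O(\sqrt{nC/\Delta})=O(\psi(C/\Delta))$. We may therefore assume $C\le n/\Delta$, and then $\mathbf EW=O(n/\Delta^2)$.

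Choose $r_0\ge1$ with $V_{r_0-1}\le\Delta^{-2}\le V_{r_0}$. We split the stages into three groups.

*Stages $r\le r_0-2$.* By (9), their total regret is at most $O(\sqrt{nV_{r_0-2}})=O(1/\Delta)$.

*Stages $r\ge r_0+5$.* Stage $r$ is reached with probability at most $\mathbf EW/V_{r-1}$. By (9), these stages contribute at most
$$\sum_{r\ge r_0+5}O\left(\frac{n\sqrt{nV_r}}{\Delta^2V_{r-1}}\right)=O\left(\frac{n^{5/2}}{\Delta^2\sqrt{V_{r_0+5}}}\right)=O\left(\frac1\Delta\right).$$

*The remaining stages, at most six.* Here $V_{r-5}\le\Delta^{-2}\le V_{r+1}$. Thus $G_r$ contains a pair with $\delta\in(\Delta/2,\Delta]$ and $C\le c\le\max\{2C,1/(n\delta)\}$. Since $\psi(1/(n\delta^2))\le1/\delta$, we have $\Gamma(\delta,c)=O(\Gamma(\Delta,C))$.

Conditioned on the history at the start of the stage, the environment belongs to $\mathrm{SwA}(\delta,c)$. So Proposition 4.6 applies to this copy of Algorithm 1. Let $Z$ be the expected regret of Algorithm 2 against $X^*$ during the stage. By (5)–(7),
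$$Z\le O(\Gamma(\Delta,C))+O\left(\sqrt{\frac{(Z+2C)\log(2n)}\Delta}\right).$$
Solving gives $Z\le O\bigl(\Gamma(\Delta,C)+\sqrt{C\log(2n)/\Delta}\bigr)$. The last term is at most $\log(2n)+C/\Delta$, and also at most $\sqrt{nC/\Delta}$. It is therefore at most $\Gamma(\Delta,C)$. ∎

## 5. Lower Bounds

The bounds in this section hold even if the player knows $\Delta$, $C$ and $T$. They use independent rounds, so they also hold under the definition of corruption in Ito (2022).

**Theorem 5.1.** *Let $n\ge1$, $0<\Delta\le1/16$, $C\ge0$ and $T\ge\Delta^{-2}+(C+\log n)/\Delta$. For every algorithm:*

*(i) some stochastic environment with gap at least $\Delta$ forces $R_T=\Omega(\log(2+n\Delta)/\Delta)$;*

*(ii) some environment in $\mathrm{SwA}(\Delta,C)$ forces $R_T=\Omega(\Gamma(\Delta,C))$.*

Next, suppose the player accesses past cost functions only by querying values $f_s(X)$.

**Theorem 5.2.** *Let $n\ge100$, let $1\le k\le n/6$ be an integer with $k\Delta\log n\le1/4000$, and let $T\ge n/(k\Delta)^2$. Suppose an algorithm makes at most $(4/3)^k/60$ queries during the first $n/(k\Delta)^2$ rounds. Then some stochastic environment with gap at least $\Delta$ forces*
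$$R_T=\Omega\left(\frac n{k\Delta\log n}\right).$$

Take $\Delta=n^{-a}$ for a fixed $a>0$, and $T=\lceil n/\Delta^2\rceil$. An algorithm with $\mathrm{poly}(n,T)$ queries meets the hypothesis with $k=O(\log n)$. For large $n$, its regret is therefore $\Omega(n/(\Delta\log^2n))$, with a constant depending on $a$ and the polynomial. For $\Delta=n^{-2}$, taking $k$ to be a small multiple of $n/\log^2n$ shows that the guarantee of Theorem 4.2 requires $\exp(\Omega(n/\log^2n))$ queries.

## 6. Conclusions and Open Questions

We have settled the full-information regret in the corrupted model up to constants, for long horizons. The factor $n$ in the earlier stochastic bound can be reduced to $\log(2n)$, but it is nearly unavoidable with polynomially many queries.

Two questions remain. First, for i.i.d. costs with $\Delta\le n^{-1+o(1)}$, our bounds may differ by a factor of up to $\log(2n)$. The construction that closes this gap in $\mathrm{SwA}(\Delta,0)$ has a fixed mean but time-varying noise. Second, we do not know an algorithm that matches Theorem 5.2 for intermediate query budgets.

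## A. Omitted Proofs

### A.1. Proof of Lemma 4.3

Fix a branch label $\chi\in\{0,1\}$. Let $z^\chi(X)$ be the part of $z_\theta(X;a)$ from nodes where $X$ takes branch $\chi$. Let $y^\chi(X)$ be the sum of $a(v,\chi)$ over the nodes $v\prec X$ where $X$ takes the other branch. We claim that
$$\mathbf E_\mu\exp\bigl(z^\chi/2-\sqrt\theta\,y^\chi\bigr)\le1.\tag{10}$$

The exponential is a product of one factor per node on the path, so it suffices to show that each factor has conditional mean at most one. Let branch $\chi$ at $v$ have probability $q$, and write $\alpha=a(v,\chi)$. If $q>\theta$, the factor is at most one. If $q\le\theta$, its conditional mean is
$$q^{1-\alpha/2}+(1-q)e^{-\alpha\sqrt\theta}.$$
This is convex in $\alpha\in[0,1]$ and equals one at $\alpha=0$. At $\alpha=1$, it is at most $\sqrt q+(1-q)/(1+\sqrt q)=1$. This proves (10).

For $a=a_f$, the quantity $y^0$ is the sum of the positive increments of $f$ along the chain of sets $A_v$ on the path. Likewise, $y^1$ is the sum of the positive increments along the descending chain of sets $B_v$. Both are at most one by Lemma 4.1. For $a\equiv\delta$, both are at most $n\delta$. The first two claims now follow from (10) and
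$$\Psi_\mu(z_\theta/4)\le\tfrac12\Psi_\mu(z^0/2)+\tfrac12\Psi_\mu(z^1/2).$$

For $e^b$, the factor at $v$ has conditional mean $\sqrt{1-q_v}+q_v^2\le1$ if $q_v<1/2$, and $1/2$ if $q_v=1/2$. Hence $\Psi_\mu(b)\le0$. ∎

### A.2. Proof of Lemma 4.4

**Part (i).** Fix $\theta$, draw $X\sim\mu$, and write $U=U_\theta(X;f)$. Given $v_1,\dots,v_l$ with $v_l$ internal, the set $X$ has law $\mu_{v_l}$. Hence, for every free element $u$,
$$\mathbf E\bigl[\omega_{v_l}(u)\mathbf 1[u\notin X]\mid v_1,\dots,v_l\bigr]=\theta.\tag{11}$$
The $l$-th summand of (8) therefore has conditional mean
$$\theta\sum_w\mu_{v_l}(w)\bigl(f(A_w)-f(A_{v_l})\bigr)=\theta\,\mathbf E\bigl[f(A_{v_{l+1}})-f(A_{v_l})\mid v_l\bigr].$$
In expectation, these terms telescope and cancel the first term of (8). Thus $\mathbf EU=0$.

Let $\xi_l=\|g^f_{v_lv_{l+1}}\|_1$ for $l<L$, and let $S=\sum_{l<L}\mathbf E[\xi_l\mid v_l]$. The blocks along a path concatenate to a chain, so $\sum_l\xi_l\le2$ by Lemma 4.1. Using $\omega_v\le1$ for the first bound below and (11) for the second, we get
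$$|U|\le\theta+S,\qquad\mathbf E|U|\le\theta+\theta\,\mathbf ES\le3\theta.$$

Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbf E[e^{-\xi_l/2}\mid v_l]\le\exp(-\mathbf E[\xi_l\mid v_l]/4)$. Multiplying along the path gives $\mathbf E\exp(S/4-\sum_l\xi_l/2)\le1$. Hence $\mathbf Ee^{S/4}\le e$, and so $\mathbf E[|U|^3e^{|U|/8}]=O(1)$.

For $0\le\lambda\le1/16$, the inequality $e^x\le1+x+x^2e^{|x|}$ and Cauchy–Schwarz now give
$$\Psi_\mu(\lambda U)\le\lambda^2(\mathbf E|U|)^{1/2}\bigl(\mathbf E[|U|^3e^{|U|/8}]\bigr)^{1/2}=O(\lambda^2\sqrt\theta).$$
The same bound holds for $U'_\theta$.

Finally, apply convexity of $\Psi_\mu$ with weight $1/(4j^2)$ on each of the two terms of index $j$. These weights sum to less than one. For $\lambda\le1/(256J^3)$, we obtain
$$\Psi_\mu(\lambda s_J)\le\sum_{j\le J}\frac{\Psi_\mu(16j^3\lambda U_{2^{-j}})+\Psi_\mu(16j^3\lambda U'_{2^{-j}})}{4j^2}=O\Bigl(\lambda^2\sum_jj^42^{-j/2}\Bigr)=O(\lambda^2).$$

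**Part (ii).** Fix $\theta$, a balanced node $v\prec X$, and $w\in\mathcal N(v)$. Let $P$ be a prefix of the ordered block $A_w\setminus A_v$. Since $A_v\subseteq X$, diminishing returns gives
$$\sum_{u\in P\setminus X}g^f_{vw}(u)\ge f(X\cup P)-f(X)\ge\delta\,\mathbf 1[P\not\subseteq X].$$
For each $y\in[0,1]$, the set $\{u\in A_w\setminus A_v:\omega_v(u)>y\}$ is a prefix. Integrating over $y$ gives
$$\sum_{u\in A_w\setminus X}\omega_v(u)g^f_{vw}(u)\ge\delta\max_{u\in A_w\setminus X}\omega_v(u),$$
where an empty maximum is zero. Hence $U_\theta(X;f)\ge\delta\rho_\theta(X)$, with
$$\rho_\theta(X)=\theta\,\mathbf 1[A_{v_1}\ne X]+\sum_{l<L}\ \sum_{w\in\mathcal N(v_l)}\mu_{v_l}(w)\max_{u\in A_w\setminus X}\omega_{v_l}(u).$$
Define $\rho'_\theta$ by complementation, and set $\rho=\sum_{j\le J}4j(\rho_{2^{-j}}+\rho'_{2^{-j}})$. Then $s_J(X;f)\ge\delta\rho(X)$.

*Upper bound on $\rho$.* The choice $w=v_{l+1}$ has $A_w\subseteq X$. So the $l$-th summand of $\rho_\theta(X)$ is at most $1-\mu_{v_l}(v_{l+1})\le-\log\mu_{v_l}(v_{l+1})$. These bounds sum to at most $D_\mu(X)$. If $A_{v_1}\ne X$, then $v_1$ is internal, so $\mu(X)\le1-\theta$ and $\theta\le D_\mu(X)$. Thus $\rho_\theta,\rho'_\theta\le2D_\mu$, and $\rho\le16J^2D_\mu$.

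*Lower bound on $\rho$.* Suppose $v\prec X$ has $\pi_v(X)\in(2^{-j},2^{1-j}]$ with $2\le j\le J$. Then $q_v=\pi_v(X)$, and $v$ is balanced for $\theta=2^{-j}$.

If $i_v\notin X$, the nodes $w$ with $i_v\in A_w$ have total $\mu_v$-probability $1-q_v\ge1/2$. Also $\omega_v(i_v)=\theta/q_v\ge1/2$. So $v$ contributes at least $1/4$ to $\rho_\theta(X)$. If $i_v\in X$, the same holds for $\rho'_\theta(X)$. In both cases, $v$ contributes at least $j\ge\log(1/\pi_v(X))$ to $\rho(X)$. Summing over these nodes completes the proof. ∎

### A.3. Proof of Lemma 4.5

We first record a recursion bound. Let $D_t\ge0$ and $\lambda_t\ge0$ be determined before round $t$, and suppose $\mathbf E_tD_{t+1}\le\lambda_tD_t+\epsilon$ for $t=1,\dots,m$, where $\epsilon>0$. Suppose also that the product of the last $j$ factors $\lambda_t$ is almost surely at most a constant $L_j$, for $0\le j\le m$. Then
$$\mathbf ED_{m+1}\le L_m\,\mathbf ED_1+\epsilon\sum_{j=0}^{m-1}L_j.\tag{12}$$
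To see this, write $D_{t+1}=\xi_t(\lambda_tD_t+\epsilon)$, where $\xi_t\ge0$ and $\mathbf E_t\xi_t\le1$. Unrolling gives
$$D_{m+1}\le L_mD_1\prod_{s=1}^m\xi_s+\epsilon\sum_{t=1}^mL_{m-t}\prod_{s=t}^m\xi_s,$$
and taking expectations proves (12).

Now let $D_t$ be $D_\mu(X^*)$ before round $t$, and consider a node $v\prec X^*$ of the current tree. We have $A_v\subseteq X^*\subseteq B_v$. If $i_v\notin X^*$, adding $i_v$ to $A_v$ costs at least as much as adding it to $X^*$. If $i_v\in X^*$, removing it from $B_v$ costs at least as much as removing it from $X^*$. By (3),
$$\mathbf E_t\,a_{f_t}(v,\mathbf 1[i_v\in X^*])\ge(\Delta-2c_t)_+.\tag{13}$$

**Warm-up.** If $n\le M$, then $D^{(0)}=n\log2\le d_0$. Otherwise, (13) and Lemma 4.3 give
$$\mathbf E_tD_{t+1}\le\bigl(1-\tfrac14(\Delta-2c_t)_+\bigr)D_t+1.$$
Apply (12) with $L_j=\min\{1,e^{C/2-\Delta j/4}\}$. Here $L_{m_0}\le1/n$ and $\sum_jL_j=O(M)$. Thus $\mathbf ED^{(0)}=O(M)=O(d_0)$.

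**Epoch $k$.** Write $\eta=\eta_k$, $J=J_k$ and $\theta=2^{-J}$. By Lemma 4.3, $\Psi_\mu(z_\theta/4)$ is at most $2^{-k}$ if $n>M$, and at most $n\Delta2^{-k}$ otherwise. In both cases it is at most $\Delta d_k$. Convexity, Lemma 4.4(i) and $\eta\le\Delta d_k$ give
$$\Psi_\mu(h_t)\le\tfrac12\Psi_\mu(2\eta s_J)+4\eta\,\Psi_\mu(z_\theta/4)+\tfrac{\eta\Delta}2\Psi_\mu(b)\le O(\eta\Delta d_k).$$

Apply Lemma 4.4(ii) to $\mathbf E_tf_t$ with $\delta=\Delta-2c_t$, using linearity of $s_J$. Together with (13), this gives
$$\begin{aligned}\mathbf E_ts_J(X^*;f_t)&\ge\Delta D_\mu^{(\theta,1/2]}(X^*)-32J^2c_tD_t,\\ \mathbf E_tz_\theta(X^*;a_t)&\ge\Delta D_\mu^{(0,\theta]}(X^*)-2c_tD_t.\end{aligned}$$
Adding $\frac\Delta2b(X^*)$ yields $\mathbf E_th_t(X^*)\ge\eta(\Delta/4-34J^2c_t)D_t$. Therefore
$$\mathbf E_tD_{t+1}\le\exp\bigl(-\eta\Delta/4+34J^2\eta c_t\bigr)D_t+O(\eta\Delta d_k).$$

Since $34J^2\eta C\le1$, we can apply (12) with $L_j=e^{1-\eta\Delta j/4}$. Here $L_{m_k}\le e^{-2}$ and $\sum_jL_j=O(1/(\eta\Delta))$, so
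$$\frac{\mathbf ED^{(k)}}{d_k}\le2e^{-2}\,\frac{\mathbf ED^{(k-1)}}{d_{k-1}}+O(1).$$
As $2e^{-2}<1$, the claim follows by induction. ∎

### A.4. Proof of Proposition 4.6

For the analysis, let the algorithm continue past $\tau$. The warm-up occurs only when $C/\Delta<n$, so it costs at most $m_0=O(\Gamma(\Delta,C))$.

In epoch $k$, the Hedge rate is at most one because $m_k\ge M\ge d_k$. By (4), the regret on every prefix of the epoch is at most $D^{(k-1)}\sqrt{m_k/d_k}+\sqrt{d_km_k}$. We have $m_k=O(1/(\Delta^2d_k)+k^3M)$. By Lemma 4.5, the expected regret in the epoch is therefore at most
$$O(\sqrt{d_km_k})=O\left(\frac1\Delta+k^{3/2}2^{-k/2}\sqrt{d_0M}\right).$$
There are at most $\log_2(2n)$ epochs. Since $\psi$ is subadditive, $\sqrt{d_0M}=\psi(M)\le1/\Delta+\psi(C/\Delta)$. The epochs thus contribute at most $O(\Gamma(\Delta,C))$.

The prior of the final phase has $\mathbf ED_\mu(X^*)=O(1)$. Let $Z$ be the expected regret in this phase up to $\tau$, and let $\gamma$ be its rate. By (4), (6) and (7),
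$$Z\le O(1/\gamma)+\frac\gamma\Delta(Z+2C).$$
Since $\gamma\le\Delta/2$, we get $Z\le O(1/\gamma+\gamma C/\Delta)=O(1/\Delta+\sqrt M)$. Finally, $\sqrt M\le\psi(M)$ because $M\ge1$. ∎

### A.5. Proof of Theorem 5.1

In each construction we draw $X^*$ at random and bound the average regret against it. Every round has nonnegative expected regret, so we may discard rounds.

**A sign model.** We use a standard Assouad-type family. Draw $\sigma\in\{\pm1\}^N$ uniformly, where $N\le n$, and set $X^*=\{i\le N:\sigma_i=-1\}$. Independently in each round, draw $I_t\in[N]$ with probabilities $\alpha_{ti}\ge2\epsilon$. Then draw a sign $\zeta_t$ with $\mathbf E[\zeta_t\mid I_t=i]=\epsilon\sigma_i/\alpha_{ti}$. The modular function
$$\ell_t(X)=\tfrac14\bigl(1+\zeta_t\mathbf 1[I_t\in X]\bigr)\in[0,\tfrac12]$$
satisfies $\mathbf E\ell_t(X)-\mathbf E\ell_t(X^*)=\frac\epsilon4|(X\cap[N])\triangle X^*|$ for each fixed $\sigma$.

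For $\beta\in[0,1/2]$, we have $\beta\log\frac{1+\beta}{1-\beta}\le3\beta^2$. So the KL divergence in round $s$ between two instances differing only in $\sigma_i$ is at most $3\epsilon^2/\alpha_{si}$. Pinsker's inequality gives
$$\epsilon^2\sum_{s<t}\frac1{\alpha_{si}}\le\frac16\quad\Longrightarrow\quad\Pr[i\in X_t\triangle X^*]\ge\frac14.\tag{14}$$

**(a) Time-varying noise.** Let $1\le N\le\min\{n,1/(16\Delta)\}$, $\epsilon=4\Delta$ and $H=1/(768\Delta^2)$. Put
$$f_t(X)=\ell_t(X)+\Delta\mathbf 1[X\not\subseteq[N]].$$
These costs have a common mean with gap $\Delta$, so the environment is in $\mathrm{SwA}(\Delta,0)$.

Choose $\alpha_{ti}\ge1/(2N)$ for all $i$, and also $\alpha_{ti}\ge\frac14\sqrt{t/(iH)}$ whenever $it\le H$. This is possible because each family of lower bounds sums over $i$ to at most $1/2$. Then
$$\epsilon^2\sum_{s\le H/i}\frac1{\alpha_{si}}\le128\Delta^2H=\frac16.$$
By (14), element $i$ is misclassified with probability at least $1/4$ in each of the first $\lfloor H/i\rfloor+1$ rounds. The regret is at least
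$$\frac{\Delta H}4\sum_{i\le N}\frac1i=\Omega\left(\frac{\log(2N)}\Delta\right).$$
For $N=1$, the costs are i.i.d.

**(b) Unseen elements.** Suppose $n\Delta\ge2$, and draw $X^*\subseteq[n]$ uniformly. Let $S_t$ contain each element independently with probability $2\Delta$, and set
$$f_t(X)=\tfrac12\mathbf 1[S_t\cap(X\setminus X^*)\ne\emptyset]+\tfrac12\mathbf 1[S_t\cap(X^*\setminus X)\ne\emptyset].$$
The two terms are coverage functions of $X$ and of its complement, so $f_t\in\mathcal S$. Given $X^*$, the costs are i.i.d., $f_t(X^*)=0$, and the gap is at least $\Delta$.

An element that first appears in $S_t$ is misclassified by $X_t$ with probability $1/2$. Hence
$$\mathbf Ef_t(X_t)\ge\tfrac14\left(1-\exp\bigl(-2n\Delta(1-2\Delta)^{t-1}\bigr)\right).$$
Since $1-2\Delta\ge e^{-4\Delta}$, this is at least $1/8$ whenever $t-1\le\log(n\Delta)/(4\Delta)$. The regret is therefore $\Omega(\log(n\Delta)/\Delta)$.

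**(c) Corruption.** As in Ito (2021), the adversary hides the gap during an initial segment. Suppose $m=\lfloor C/(2\Delta)\rfloor\ge1$. Use the sign model with $N=n$, $\alpha_{ti}=1/n$ and $\epsilon=\psi(m)/(3nm)$. The uncorrupted costs are
$$\ell_t(X)+\Delta\mathbf 1[X\not\subseteq X^*]+\Delta\mathbf 1[X\not\supseteq X^*].$$
They lie in $\mathcal S$ and have gap at least $\Delta$. The adversary removes the last two terms in the first $m$ rounds, at total cost at most $2\Delta m\le C$. Since $\epsilon^2nm\le1/9$, (14) gives regret at least $mn\epsilon/16=\psi(m)/48$.

**Conclusion.** Part (i) follows from (a) with $N=1$, together with (b). For part (ii), take $N=\min\{n,\lfloor1/(16\Delta)\rfloor\}$ in (a). Then $\log(2N)+\log(2+n\Delta)=\Omega(\log(2n))$, so (a) and part (i) give $\Omega(\log(2n)/\Delta)$. Construction (c) gives $\Omega(\psi(C/\Delta))$ when $C\ge2\Delta$, and otherwise $\psi(C/\Delta)<2$. The largest of these bounds is $\Omega(\Gamma(\Delta,C))$. ∎

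### A.6. Proof of Theorem 5.2

**The instance.** Use the sign model with $N=n$, $\alpha_{ti}=1/n$ and $\epsilon=\beta/n$, where $\beta=48k\Delta$. Define
$$h(X)=\min\{|X|,\,k,\,k-1+|X\setminus X^*|\}+\min\{n-|X|,\,k,\,k-1+|X^*\setminus X|\}.$$
The first term is the rank function of a truncated partition matroid. The second is such a rank function evaluated at the complement of $X$. Since $0\le h\le2k$, the cost $f_t=\ell_t+\Delta h$ lies in $\mathcal S$.

Call $X^*$ *central* if $n/3\le|X^*|\le2n/3$. By Hoeffding's inequality, this fails with probability at most $2e^{-n/18}<0.01$. For central $X^*$, we have $h(X^*)=2k-2$. Every $X\ne X^*$ falls into one of two cases:

- If $k\le|X|\le n-k$, then $h(X)\ge2k-1$.
- Otherwise, $h(X)\ge k-1$ and $|X\triangle X^*|\ge n/6$.

The modular part contributes $\frac{12k\Delta}n|X\triangle X^*|$ to the mean excess cost. In both cases,
$$\bar f(X)-\bar f(X^*)\ge\Delta+\frac{6k\Delta}n|X\triangle X^*|.\tag{15}$$

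**A reference run.** Let $h_0(X)=\min\{|X|,k\}+\min\{n-|X|,k\}$. Then $h(X)=h_0(X)$ unless either $X\subseteq X^*$ and $|X|\ge k$, or $X\supseteq X^*$ and $|X|\le n-k$. Call a query to such a set *revealing*.

Run the algorithm with the same randomness on the costs $\ell_t+\Delta h_0$, for $m=\lfloor n/(500\beta^2\log n)\rfloor$ rounds. The hypotheses give $1\le m\le n/(k\Delta)^2$. This reference run agrees with the real run until its first revealing query.

Given $(I_s,\zeta_s)_{s\le t}$, the signs $\sigma_i$ are independent, with log-odds
$$L_{ti}=\log\frac{1+\beta}{1-\beta}\sum_{s\le t}\zeta_s\mathbf 1[I_s=i].$$
Given $\sigma$, the increments of $L_{ti}$ are independent and bounded in absolute value by $3\beta$. Each has mean at most $3\beta^2/n$ in absolute value and variance at most $9\beta^2/n$. The total drift over $m$ rounds is below $1/2$.

Freedman's inequality (Freedman, 1975) states that a martingale starting at zero, with increments at most $R$ and total conditional variance at most $v$, ever exceeds $x$ with probability at most $\exp(-x^2/(2v+2Rx/3))$. With $x=1/2$ and $R=6\beta$, it gives
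$$\Pr\Bigl[\max_{t\le m,\ i\le n}|L_{ti}|>1\Bigr]\le2n\exp\left(-\frac1{8(9\beta^2m/n+\beta)}\right)\le\frac2{n^2}<0.01.$$

In the reference run, queries and actions depend only on the pairs $(I_s,\zeta_s)$ drawn so far and on the algorithm's randomness. While all log-odds lie in $[-1,1]$, each value of each sign has posterior probability in $[1/4,3/4]$. Each query is then revealing with conditional probability at most $2(3/4)^k$. So the probability that $X^*$ is not central, or that some query is revealing, is at most $0.01+0.01+1/30<0.06$.

The same posterior bound gives $\mathbf E|X_t\triangle X^*|\ge0.99n/4$ in the reference run, for each $t\le m$. In the real run, therefore,
$$\mathbf E\bigl[|X_t\triangle X^*|\,\mathbf 1[X^*\text{ is central}]\bigr]\ge(0.99/4-0.06)\,n\ge n/6.$$
By (15), some central $X^*$ has gap at least $\Delta$ and forces regret at least $mk\Delta=\Omega(n/(k\Delta\log n))$. ∎
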